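\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{D_{\Phi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Clipped Federated Mirror Descent under Heavy-Tailed Noise:
A Short Proof of High Probability Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the clipped federated stochastic mirror descent algorithm of Yu,
Liao, Yuan, Ho and Zhou, which minimizes a sum of convex functions when the
gradient noise has only a bounded $p$th moment, $1<p\leq2$. The existing
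proof of its high probability convergence combines variance estimates, a
randomly normalized supermartingale and two nested inductions. We give a
short proof that uses neither variances nor random normalization. Under the
prescribed parameters, the local steps have deterministic, square-summable
length bounds, so one application of the Azuma--Hoeffding inequality
controls the whole trajectory, even on an unbounded domain. The assumptions,
stepsizes and clipping parameters are unchanged. The convergence bound is
recovered with a smaller constant, and the factor $\log^2(1/\delta)$ in the
rate becomes $\log(1/\delta)$.
\end{abstract}

\begin{IEEEkeywords}
Federated optimization, mirror descent, gradient clipping, heavy-tailed
noise, Azuma--Hoeffding inequality
\end{IEEEkeywords}

\section{Introduction}
In distributed stochastic optimization (DSO), several agents jointly minimize
the sum of their private objective functions from noisy gradients. The noise
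met in machine learning can be heavy-tailed \cite{zhang}, and is then often
modeled by a bound on its $p$th moment for some $p\in(1,2]$. The usual remedy
is to clip the stochastic gradients. On an unbounded domain the analysis of
clipping faces a circularity. The stochastic errors are small only while the
iterates stay near a minimizer, and the iterates stay there only while the
errors are small.

Two ways of breaking this circle are well established. Gorbunov, Danilova and
Gasnikov \cite{gdg} and Sadiev et al.\ \cite{sadiev} switch off the
martingale increments outside a ball, and combine Bernstein's inequality with
a union bound over time. Nguyen, Ene and Nguyen \cite{nen} divide by a
running maximum of the distance to the minimizer and build an exponential
supermartingale. Yang, Lu and Wang \cite{ylw} carried the second method over
to unconstrained clipped gradient descent on networks. All of these proofs
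estimate the variance of the clipped gradient.

Yu, Liao, Yuan, Ho and Zhou \cite{yu} introduced clipped federated stochastic
mirror descent (Clipped FedSMD). Their main result
\cite[Theorems 2 and 3]{yu} is a high probability bound, valid for all
horizons $T$ at once, which gives the rate
$\mathcal O(T^{\frac{1-p}{2p}}\log^\gamma T)$ for any $\gamma>1$. Their
proof, the only one known to us, also follows the second method. It treats
the squared errors as a further martingale, and closes the argument with one
induction for the distances and another for the gradients.

In this paper we show that bounded increments suffice. With stepsize
$\alpha_t$ and clipping parameter $\lambda_t$, a local step has length at
most $\eta_t=\alpha_t\lambda_t$. To keep the agents close to each other, the
rule of \cite{yu} already makes $\sum_t\eta_t^2$ finite. The same sum bounds
the second-order error of mirror descent and, inside a fixed ball, the random
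fluctuations. The moment assumption is then needed only for the clipping
bias.

The individual tools are known. The mirror step inequality is classical
\cite{bt}, and bias estimates of the kind we use appear in
\cite{zhang,gdg,sadiev}. Sun, Zhang, Chen and Yu \cite{sun} derived almost
sure convergence on bounded sets from the summability of $\eta_t^2$ and
$\alpha_t\lambda_t^{1-p}$, and both \cite{sun} and \cite{ylw} bound the
second-order error by $\eta_t^2$. The Azuma--Hoeffding inequality is familiar
in DSO with bounded noise (e.g., \cite{yhyl}), and a concentration estimate
based on the clipping level occurs in \cite{zeroth} for an online
zeroth-order method. We take the switching-off device from \cite{gdg}; see
\cite{boost} for a recent use of it with a maximal inequality. What we add is
that, suitably combined, these tools prove the full theorem of \cite{yu}.

The paper makes two contributions.
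\begin{itemize}
\item We prove the convergence bounds of \cite{yu}, for smooth objectives and
for bounded gradients, by one argument (Theorem~\ref{thm:core}). It covers
the whole parameter range, unbounded domains and distinct initial points. The
only external results used are Hoeffding's lemma and Ville's inequality.
\item The argument replaces the constant $m^2(R_1+10A)^2$ of \cite{yu} by
$mr^2/2$, where $m$ is the number of agents and $r\leq R_1+A$. The four terms
of $r$ account for the initial distance, the local steps, the clipping bias
and the fluctuations.
\end{itemize}

\noindent\textbf{Notation:} The Euclidean norm and inner product on
$\mathbb R^n$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. We write
$\mathbb N=\{1,2,\dots\}$, $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, and
$\ind\{\cdot\}$ for an indicator.

\section{Problem setting}
The setting is that of \cite{yu}. A server and $m$ agents are to solve
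\begin{equation}\label{eq:problem}
\min_{x\in\X}f(x)=\sum_{i=1}^mf_i(x),
\end{equation}
where $\X\subset\mathbb R^n$ is closed and convex, each $f_i$ is convex and
differentiable, and a minimizer $x^*\in\X$ exists.

At time $t$, agent $i$ holds a state $x_{i,t}\in\X$ and observes a stochastic
gradient $\widehat g_{i,t}$ of $f_i$ at that point. Let $\F_t$ be generated
by all observations up to time $t$, with $\F_0$ trivial, and put
$\E_t=\E[\,\cdot\,|\F_{t-1}]$. The states $x_{i,t}$ are
$\F_{t-1}$-measurable. No independence between agents is required.

\begin{ass}\label{ass:noise}
There are $\sigma>0$ and $p\in(1,2]$ such that, for all $i$ and $t$,
\[
\E_t\widehat g_{i,t}=\nabla f_i(x_{i,t}),\qquad
\E_t\|\widehat g_{i,t}-\nabla f_i(x_{i,t})\|^p\leq\sigma^p.
\]
\end{ass}

\begin{ass}\label{ass:smooth}
Each $\nabla f_i$ is $L$-Lipschitz on $\X$.
\end{ass}

The mirror map $\Phi:\X\to\mathbb R$ is differentiable and $1$-strongly
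convex. Thus its Bregman divergence
$\D(x\|y)=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y)}{x-y}$ satisfies
\begin{equation}\label{eq:strong}
\D(x\|y)\geq\tfrac12\|x-y\|^2.
\end{equation}

\begin{ass}\label{ass:sep}
For each $x\in\X$, the function $y\mapsto\D(x\|y)$ is convex.
\end{ass}

As in \cite{yu}, $R_1$ is an upper bound for
$\max_i\sqrt{2\D(x^*\|x_{i,1})}$, and $B=\max_i\|\nabla f_i(x_{i,1})\|$.

\section{The main algorithm and convergence analysis}
We recall the algorithm and its parameters, prove four elementary estimates,
and then derive the convergence theorems.

Algorithm~\ref{alg} communicates with period $\Per\in\mathbb N$, at the times
in $\I=\{1+k\Per:k\in\mathbb N\}$. Its parameters do not depend on the
horizon, so we let it run indefinitely. The output of agent $\ell$ at time
$T$ is $\widehat x_\ell^T=\frac1T\sum_{t=1}^Tx_{\ell,t}$.

\begin{algorithm}[htbp]
\caption{Clipped FedSMD \cite{yu}}\label{alg}
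Start from any $x_{1,1},\dots,x_{m,1}\in\X$. For $t=1,2,\dots$ and
$i\in[m]$, set
\begin{align*}
g_{i,t}&=\min\{1,\lambda_t/\|\widehat g_{i,t}\|\}\,\widehat g_{i,t},\\
y_{i,t+1}&=\arg\min_{x\in\X}
 \big\{\alpha_t\ip{g_{i,t}}{x}+\D(x\|x_{i,t})\big\},\\
x_{i,t+1}&=\begin{cases}
\frac1m\sum_{j=1}^my_{j,t+1},&t+1\in\I,\\
y_{i,t+1},&t+1\notin\I.
\end{cases}
\end{align*}
\end{algorithm}

The parameter rules of \cite{yu} have the form
\begin{equation}\label{eq:rule}
\lambda_t=\max\{t^\mu,\Lambda\},\quad
\alpha_t=\frac{\eta_t}{\lambda_t},\quad
\eta_t=\frac{t^{\mu-\kappa}}{(1+\log t)^\gamma},
\end{equation}
with a constant $\Lambda$ specified below. Throughout, $\gamma>1$,
$\kappa,\mu\in(0,1)$ and $\kappa\geq\max\{\mu+\frac12,1-\mu(p-1)\}$. Hence
$\alpha_t$ is non-increasing, $\eta_t\leq\eta_1=1$, and
\[
\eta_t^2\leq\frac1{t(1+\log t)^2},\qquad
\alpha_t\lambda_t^{1-p}\leq\frac{\eta_t}{t^{p\mu}}
\leq\frac1{t(1+\log t)^\gamma}.
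\]
The integral test gives $\sum_{t\geq1}t^{-1}(1+\log t)^{-q}\leq q/(q-1)$ for
$q>1$, so
\begin{equation}\label{eq:sums}
\sum_{t=1}^\infty\eta_t^2\leq2,\qquad
C_2:=\sum_{t=1}^\infty\alpha_t\lambda_t^{1-p}\leq\frac{\gamma}{\gamma-1}.
\end{equation}
We keep the name $C_2$ from \cite{yu}.

Assumption~\ref{ass:noise} enters only through the following lemma.

\begin{lem}\label{lem:bias}
Under Assumption~\ref{ass:noise}, on the event
$\|\nabla f_i(x_{i,t})\|\leq\lambda_t/2$,
\[
\|\E_tg_{i,t}-\nabla f_i(x_{i,t})\|\leq2\sigma^p\lambda_t^{1-p}.
\]
\end{lem}
\begin{proof}
Let $\xi=\|\widehat g_{i,t}-\nabla f_i(x_{i,t})\|$. On this event, which
belongs to $\F_{t-1}$,
\[
\|g_{i,t}-\widehat g_{i,t}\|=(\|\widehat g_{i,t}\|-\lambda_t)_+
\leq(\xi-\tfrac{\lambda_t}2)_+\leq\xi\big(\tfrac{2\xi}{\lambda_t}\big)^{p-1}.
\]
Apply $\E_t$, and use unbiasedness and $2^{p-1}\leq2$.
\end{proof}

The second lemma is the maximal form of the Azuma--Hoeffding inequality
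\cite{hoeffding,azuma}.

\begin{lem}\label{lem:azuma}
Let $X_t$ be $\F_t$-measurable with $|X_t|\leq c_t$, where the $c_t$ are
constants and $\sum_tc_t^2\leq v$ for some $v>0$. For $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
M_T:=\sum_{t=1}^T(X_t-\E_tX_t)\leq\sqrt{2v\log\tfrac1\delta}
\quad\text{for all }T\in\mathbb N.
\]
\end{lem}
\begin{proof}
Hoeffding's lemma \cite{hoeffding} states that
$\E_te^{\theta(X_t-\E_tX_t)}\leq e^{\theta^2c_t^2/2}$. So
$\exp(\theta M_T-\frac{\theta^2}2\sum_{t\leq T}c_t^2)$ is a nonnegative
supermartingale starting at $1$. By Ville's inequality \cite{ville}, such a
process ever exceeds $1/\delta$ with probability at most $\delta$. Take
$\theta=\sqrt{2\log(1/\delta)/v}$.
\end{proof}

The next two estimates are deterministic. Abbreviate $x=x_{i,t}$,
$y=y_{i,t+1}$ and $g=g_{i,t}$, so that $\alpha_t\|g\|\leq\eta_t$. The
optimality condition for $y$ is
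$\ip{\alpha_tg+\nabla\Phi(y)-\nabla\Phi(x)}{u-y}\geq0$ for all $u\in\X$. By
the definition of $\D$, it can be rewritten as
\begin{equation}\label{eq:prox}
\D(u\|y)+\D(y\|x)\leq\D(u\|x)+\alpha_t\ip{g}{u-y}.
\end{equation}

\begin{pro}\label{pro:consensus}
Put $\eta_s=0$ for $s\leq0$. For all $i,\ell\in[m]$ and $t\in\mathbb N$,
\[
\|x_{i,t}-x_{\ell,t}\|\leq
d_t:=2R_1\ind\{t\leq\Per\}+2\sum_{k=1}^{\Per-1}\eta_{t-k}.
\]
Moreover, $\sum_{t\geq1}\eta_t(\eta_t+d_t)\leq2\Per(R_1+2)$.
\end{pro}
\begin{proof}
Taking $u=x$ in \eqref{eq:prox} and using \eqref{eq:strong} gives
$\|x-y\|^2\leq\eta_t\|x-y\|$, so the local step at time $t$ has length at
most $\eta_t$. The agents start within $2R_1$ of each other and coincide at
every time in $\I$. At time $t$ they have made at most $\Per-1$ local steps
since the start (if $t\leq\Per$) or since the last averaging (if $t>\Per$).
This proves the first claim. The second follows from $\eta_t\leq1$ and the
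Cauchy--Schwarz bound $\sum_t\eta_t\eta_{t-k}\leq2$ for $0\leq k<\Per$.
\end{proof}

\begin{pro}\label{pro:step}
Under Assumption~\ref{ass:sep}, the sums $W_t=\sum_{i=1}^m\D(x^*\|x_{i,t})$
satisfy
\[
W_{t+1}\leq W_t+\alpha_t\sum_{i=1}^m\ip{g_{i,t}}{x^*-x_{i,t}}
+\frac m2\eta_t^2.
\]
\end{pro}
\begin{proof}
By \eqref{eq:strong},
\[
\alpha_t\ip{g}{x-y}\leq\tfrac12\eta_t^2+\tfrac12\|x-y\|^2
\leq\tfrac12\eta_t^2+\D(y\|x).
\]
So \eqref{eq:prox} with $u=x^*$ gives
$\D(x^*\|y)\leq\D(x^*\|x)+\alpha_t\ip{g}{x^*-x}+\frac12\eta_t^2$. Sum over
$i$, and note that $W_{t+1}\leq\sum_i\D(x^*\|y_{i,t+1})$ by
Assumption~\ref{ass:sep}.
\end{proof}

We now come to the central step. Fix $\delta\in(0,1)$, let
$\Delta_t=\max_{\ell\in[m]}f(x_{\ell,t})-f(x^*)\geq0$, and define
\begin{equation}\label{eq:r}
r=R_1+2\Per+4\sigma^pC_2+4\sqrt{\log(1/\delta)}.
\end{equation}

\begin{thm}\label{thm:core}
Let Assumptions~\ref{ass:noise} and \ref{ass:sep} hold. Suppose that, for all
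$i\in[m]$ and $x\in\X$,
\begin{equation}\label{eq:local}
\|x-x^*\|\leq\sqrt m\,r\quad\Longrightarrow\quad
\|\nabla f_i(x)\|\leq\Lambda/2.
\end{equation}
Then, with probability at least $1-\delta$, for all $T\in\mathbb N$ and
$\ell\in[m]$,
\begin{gather}
\sum_{t=1}^T\alpha_t\Delta_t+\sum_{i=1}^m\D(x^*\|x_{i,T+1})
 \leq\frac{mr^2}2,\label{eq:energy}\\
f(\widehat x_\ell^T)-f(x^*)\leq\frac{mr^2}{2T\alpha_T}.\label{eq:gap}
\end{gather}
\end{thm}
\begin{proof}
Define
\begin{align*}
U_t&=\frac2m\Big(W_t+\sum_{s<t}\alpha_s\Delta_s\Big),\\
X_t&=\ind\{U_t\leq r^2\}\,\frac{2\alpha_t}m
 \sum_{i=1}^m\ip{g_{i,t}}{x^*-x_{i,t}}.
\end{align*}
Then $U_t$ is $\F_{t-1}$-measurable, $U_1\leq R_1^2\leq r^2$, and
\eqref{eq:energy} says that $U_{T+1}\leq r^2$.

Consider one step on the event $\{U_t\leq r^2\}$. There
$\sum_i\|x_{i,t}-x^*\|^2\leq mr^2$ by \eqref{eq:strong}. Hence
$\sum_i\|x_{i,t}-x^*\|\leq mr$, and \eqref{eq:local} gives
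$\|\nabla f_i(x_{j,t})\|\leq\lambda_t/2$ for all $i,j$. Let $\ell$ attain the
maximum in $\Delta_t$. Using convexity twice and
Proposition~\ref{pro:consensus},
\begin{align*}
\ip{\nabla f_i(x_{i,t})}{x^*-x_{i,t}}
&\leq f_i(x^*)-f_i(x_{i,t})\\
&\leq f_i(x^*)-f_i(x_{\ell,t})+\tfrac12\lambda_td_t.
\end{align*}
Summing over $i$ and applying Lemma~\ref{lem:bias}, we get
\[
\E_tX_t\leq-\frac{2\alpha_t}m\Delta_t+\eta_td_t
+4r\sigma^p\alpha_t\lambda_t^{1-p}.
\]
Proposition~\ref{pro:step} gives
$U_{t+1}-U_t\leq\frac{2\alpha_t}m\Delta_t+X_t+\eta_t^2$. Adding the last two
inequalities shows that, on $\{U_t\leq r^2\}$,
\begin{equation}\label{eq:drift}
\begin{split}
U_{t+1}-U_t\leq{}&\eta_t(\eta_t+d_t)+4r\sigma^p\alpha_t\lambda_t^{1-p}\\
&+(X_t-\E_tX_t).
\end{split}
\end{equation}

We have $|X_t|\leq2r\eta_t$ on $\{U_t\leq r^2\}$, and $X_t=0$ elsewhere. By
\eqref{eq:sums}, Lemma~\ref{lem:azuma} applies with $v=8r^2$. Thus, with
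probability at least $1-\delta$, $M_T\leq4r\sqrt{\log(1/\delta)}$ for all
$T$. Fix such an outcome. If $U_1,\dots,U_T\leq r^2$, we may sum
\eqref{eq:drift} over $t\leq T$, and Proposition~\ref{pro:consensus} yields
\begin{align*}
U_{T+1}&\leq R_1^2+2\Per(R_1+2)+4r\sigma^pC_2+4r\sqrt{\log(1/\delta)}\\
&\leq r\big(R_1+2\Per+4\sigma^pC_2+4\sqrt{\log(1/\delta)}\big)=r^2,
\end{align*}
because $R_1+2\leq r$. So \eqref{eq:energy} holds for all $T$ by induction.
Finally, $f$ is convex and $\alpha_t$ is non-increasing, so
$T\alpha_T[f(\widehat x_\ell^T)-f(x^*)]\leq\sum_{t\leq T}\alpha_t\Delta_t$
for every $\ell$. This gives \eqref{eq:gap}.
\end{proof}

It remains to check \eqref{eq:local} for the choices of $\Lambda$ made in
\cite{yu}. The results there are stated in terms of
\begin{align*}
A={}&\log\tfrac1\delta+mL\Per^2C_0+2m\Per C_1+4\sigma^pC_2
 +16m\sigma^{2p}C_3\\
&+40m\sigma^p(1+3m)C_4+40m^2\sigma^pC_5+8m.
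\end{align*}
Here $C_0,\dots,C_5$ are series with nonnegative terms, $C_2$ is as in
\eqref{eq:sums}, and the first term of $C_1$ is $(\alpha_1\lambda_1)^2=1$. In
particular,
\begin{equation}\label{eq:A}
A\geq\log\tfrac1\delta+2\Per+4\sigma^pC_2+4.
\end{equation}
We allow any $A$ that satisfies \eqref{eq:A}; an explicit choice is the
right-hand side with $\gamma/(\gamma-1)$ in place of $C_2$. Since
$4\sqrt z\leq z+4$ for $z\geq0$, \eqref{eq:A} implies
\begin{equation}\label{eq:compare}
r\leq R_1+A,\qquad\tfrac12mr^2\leq m^2(R_1+10A)^2.
\end{equation}
The following statement therefore contains \cite[Theorem 2]{yu}.

\begin{thm}\label{thm:smooth}
Let Assumptions~\ref{ass:noise}--\ref{ass:sep} hold, and take
$\Lambda=2mL(2R_1+10A)+2B$ in \eqref{eq:rule}, with $A$ satisfying
\eqref{eq:A}. Then, with probability at least $1-\delta$, \eqref{eq:energy}
and \eqref{eq:gap} hold for all $T\in\mathbb N$ and $\ell\in[m]$. In
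particular,
\begin{equation}\label{eq:main}
f(\widehat x_\ell^T)-f(x^*)\leq\frac{m^2(R_1+10A)^2}{T\alpha_T}.
\end{equation}
\end{thm}
\begin{proof}
If $x\in\X$ and $\|x-x^*\|\leq\sqrt m\,r$, then by \eqref{eq:compare},
\[
\|\nabla f_i(x)\|\leq B+L\|x-x_{i,1}\|
\leq B+L(R_1+\sqrt m\,r)\leq\tfrac\Lambda2.
\]
So Theorem~\ref{thm:core} applies, and \eqref{eq:compare} gives
\eqref{eq:main}.
\end{proof}

The smallest admissible $\kappa$ gives the rate of \cite[Theorem 3]{yu}, with
one power of the confidence logarithm instead of two.

\begin{thm}\label{thm:rate}
In Theorem~\ref{thm:smooth}, let
$(\kappa,\mu)=(\frac{p+1}{2p},\frac1{2p})$. Then, with probability at least
$1-\delta$, for all $\ell\in[m]$ and $T\geq\Lambda^{2p}$,
\begin{align*}
f(\widehat x_\ell^T)-f(x^*)
&\leq\tfrac12mr^2\,T^{\frac{1-p}{2p}}(1+\log T)^\gamma\\
&=\mathcal O\Big(T^{\frac{1-p}{2p}}\log^\gamma T\,\log\frac e\delta\Big).
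\end{align*}
\end{thm}
\begin{proof}
For such $T$ we have $\lambda_T=T^\mu$, so
$1/(T\alpha_T)=T^{\kappa-1}(1+\log T)^\gamma$. Insert this in
\eqref{eq:gap}. By \eqref{eq:sums} and \eqref{eq:r},
$r^2=\mathcal O(\log(e/\delta))$.
\end{proof}

Smoothness served only to verify \eqref{eq:local}. The bounded gradient
results \cite[Theorem 4 and Corollary 1]{yu} thus need no separate analysis.

\begin{ass}\label{ass:bounded}
For some $G>0$, every $\nabla f_i$ has norm at most $G$ on $\X$.
\end{ass}

\begin{thm}\label{thm:bounded}
Let Assumptions~\ref{ass:noise}, \ref{ass:sep} and \ref{ass:bounded} hold,
take $\Lambda=2G$ in \eqref{eq:rule}, and let $A$ satisfy \eqref{eq:A}. Then
the conclusions of Theorem~\ref{thm:smooth} hold.
\end{thm}
\begin{proof}
Condition \eqref{eq:local} is immediate. Apply Theorem~\ref{thm:core} and
\eqref{eq:compare}.
\end{proof}

In this case \cite{yu} sets $C_0=0$ in $A$, which preserves \eqref{eq:A}. The
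substitution made in the proof of Theorem~\ref{thm:rate} now gives the rate.

\begin{cor}
In Theorem~\ref{thm:bounded}, let
$(\kappa,\mu)=(\frac{p+1}{2p},\frac1{2p})$. Then the conclusion of
Theorem~\ref{thm:rate} holds with $\Lambda=2G$.
\end{cor}

\begin{rmk}
Three parts of the analysis in \cite{yu} have disappeared. First, the squared
errors need no concentration, because
$\sum_t\alpha_t^2\|g_{i,t}\|^2\leq2$ on every trajectory. Second, the linear
errors need no variance estimate or Bernstein-type inequality, because the
bounds $|X_t|\leq2r\eta_t$ are already square summable. Third, no random
weights have to be introduced and later removed. The single inequality
$U_t\leq r^2$ bounds the distances, the gradients and the increments, and it
is also the conclusion. The second and third points are simplifications
relative to \cite{ylw} as well.
\end{rmk}

\begin{rmk}
The intermediate result \cite[Theorem 1]{yu} is conditional on an event
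specific to that proof and on a gradient bound along the trajectory. By
\eqref{eq:energy} and \eqref{eq:compare}, its concluding inequality holds
with probability at least $1-\delta$ outright. Our argument also avoids two
steps of \cite{yu} that need amendment. Proposition~1 there forces equal
initial points at $t=1$; distinct points are the reason for the term $2R_1$
in $d_t$. The proof of Proposition~3 there omits the exact gradient when it
bounds $\|g_{i,t}\|^2$ by the squared deviation and bias. The convergence
bounds are nevertheless valid as stated, by Theorems~\ref{thm:smooth} and
\ref{thm:bounded}.
\end{rmk}

Both special cases described in \cite{yu} are covered. The choice
$\Phi=\frac12\|\cdot\|^2$ gives clipped federated projected gradient descent.
The negative entropy on the simplex gives the entropic method. In that case
$\Phi$ is not differentiable on the boundary, but the proof evaluates
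$\nabla\Phi$ only at the points $x_{i,t}$ and $y_{i,t+1}$, whose coordinates
are positive whenever those of the initial points are.

\section{Conclusion}
The high probability convergence of Clipped FedSMD follows from the mirror
step inequality, a bias estimate and one bounded-increment martingale. Since
the algorithm and its parameters are unchanged, we refer to \cite{yu} for
simulations. The argument relies on $\sum_t(\alpha_t\lambda_t)^2<\infty$,
which holds for every parameter choice in \cite{yu}. It does not give the
faster exponent $(1-p)/p$ known for centralized clipped methods
\cite{sadiev,nen}, whose analysis does make use of the variance.

\begin{thebibliography}{99}
\bibitem{zhang}
J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra,
``Why are adaptive methods good for attention models?'' in \emph{Advances in
Neural Information Processing Systems}, vol.~33, 2020.

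\bibitem{gdg}
E. Gorbunov, M. Danilova, and A. Gasnikov, ``Stochastic optimization with
heavy-tailed noise via accelerated gradient clipping,'' in \emph{Advances in
Neural Information Processing Systems}, vol.~33, 2020.

\bibitem{sadiev}
A. Sadiev, M. Danilova, E. Gorbunov, S. Horv\'ath, G. Gidel, P. Dvurechensky,
A. Gasnikov, and P. Richt\'arik, ``High-probability bounds for stochastic
optimization and variational inequalities: The case of unbounded variance,''
arXiv:2302.00999, 2023.

\bibitem{nen}
T. D. Nguyen, A. Ene, and H. L. Nguyen, ``Improved convergence in high
probability of clipped gradient methods with heavy tails,''
arXiv:2304.01119, 2023.

\bibitem{ylw}
Y. Yang, K. Lu, and L. Wang, ``High probability convergence of distributed
clipped stochastic gradient descent with heavy-tailed noise,''
arXiv:2506.11647, 2025.

\bibitem{yu}
Z. Yu, L. Liao, D. Yuan, D. W. C. Ho, and D.-X. Zhou, ``Distributed
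stochastic optimization under heavy-tailed noise: A federated mirror descent
approach with high probability convergence,'' arXiv:2509.17659, 2025.

\bibitem{bt}
A. Beck and M. Teboulle, ``Mirror descent and nonlinear projected subgradient
methods for convex optimization,'' \emph{Oper. Res. Lett.}, vol.~31,
pp.~167--175, 2003.

\bibitem{sun}
C. Sun, H. Zhang, B. Chen, and L. Yu, ``Distributed stochastic optimization
under heavy-tailed noises,'' arXiv:2312.15847.

\bibitem{yhyl}
Z. Yu, D. W. C. Ho, D. Yuan, and J. Liu, ``Distributed stochastic constrained
composite optimization over time-varying network with a class of
communication noise,'' arXiv:2005.03982, 2020.

\bibitem{zeroth}
``Online distributed zeroth-order optimization with non-zero-mean adverse
noises,'' arXiv:2511.02183, 2025.

\bibitem{boost}
``Boosting your confidence with gradient clipping under heavy-tailed noise,''
arXiv:2612.51181.

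\bibitem{hoeffding}
W. Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{azuma}
K. Azuma, ``Weighted sums of certain dependent random variables,''
\emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.

\bibitem{ville}
J. Ville, \emph{\'Etude critique de la notion de collectif}. Paris:
Gauthier-Villars, 1939.
\end{thebibliography}

\end{document}
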